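\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A distribution-dependent min-max functional]{On a distribution-dependent min-max functional and the threshold of stable convex recovery}
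\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60D05; 60B20; 60G15; 90C25; 94A12}
\keywords{$\varphi$-sub-Gaussian distribution; Convex signal recovery; Min-max theorem; Statistical dimension; Empirical risk minimization.}

\begin{abstract}
For Gaussian measurements, the value of a random convex program and the threshold of convex signal recovery are known asymptotically. For $\varphi$-sub-Gaussian measurement vectors with dependent coordinates, the Gaussian formulas are false in general. We construct a distribution-dependent min-max functional which replaces them. We assume that the measurement vectors are i.i.d., that their one-dimensional marginals have bounded fourth moments, and that the dimension $n$ is at most proportional to the sample size. For convex Lipschitz losses and the square loss, with any convex penalty on a bounded domain, the functional gives the optimal value asymptotically. For strongly convex penalties it also gives the law of the minimizer. As an application, we locate the threshold of stable recovery, up to $o(n)$, for every convex cone and every nondegenerate distribution of this kind.
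\end{abstract}

\maketitle

\section{Introduction}

Let $\Phi$ be an $m\times n$ matrix whose rows $X_1,\dots,X_m$ are independent copies of a random vector $X$. This paper studies two quantities. The first is the minimum singular value on a convex cone $\C\subset\R^n$,
$$\lambda_{\min}(\Phi;\C)=\inf\{|\Phi t|:\ t\in\C,\ |t|=1\},$$
which controls the error of convex signal recovery. The second is the optimal value
\begin{equation}\label{erm}
\min_{t}\Big\{R(t)+\frac1m\sum_{i=1}^m\ell(Z_i,\ip{X_i}{t})\Big\},
\end{equation}
where the penalty $R$ and the loss $\ell(z,\cdot)$ are convex, and $Z_i$ consists of $X_i$ and any response observed with it. When $X$ is Gaussian, both are accessible through Gordon's comparison inequality \cite{G}. The value (\ref{erm}) is computed by the convex Gaussian min-max theorem of Stojnic \cite{S} and Thrampoulidis, Oymak and Hassibi \cite{TOH}. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} showed that $\lambda_{\min}(\Phi;\C)$ becomes positive when $m$ crosses the statistical dimension
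\begin{equation}\label{sd}
\delta(\C)=\E\Big(\sup_{t\in\C,\,|t|\le1}\ip{g}{t}\Big)^2,\qquad g\sim N(0,I_n).
\end{equation}

For other distributions, there are two kinds of results. The first kind makes assumptions only on the marginals $\ip Xt$. Tropp \cite{T} bounded $\lambda_{\min}$ from below for sub-Gaussian rows by the small ball method of Mendelson \cite{M}. Chen, Li, Liu and Wang \cite{CLLW} argued that the measure of complexity should depend on the distribution, and applied such chaining functionals to $\varphi$-sub-Gaussian rows. These bounds contain unspecified constants and do not locate a threshold.

The second kind is exact, but needs more structure. The Gaussian formulas are known to persist for independent entries (Oymak and Tropp \cite{OT}), for separable penalties and rows with concentrated quadratic forms (Abbasi, Salehi and Hassibi \cite{ASH}), under asymptotic normality of the marginals (Montanari and Saeed \cite{MS}), and in ellipsoid fitting (Misiakiewicz and Wen \cite{MW}). Different formulas have been obtained for elliptical rows \cite{EK}, for finitely many Gaussian or asymptotically Gaussian classes \cite{ABG,DSK}, and for linear factor mixtures \cite{ML}. A heuristic min-max formula for concentrated data is proposed in \cite{YLTL}. Some structure is needed for (\ref{sd}) to be the answer: for the Lorentz cone, isotropic sub-Gaussian rows can have their threshold at any fraction of $n$ (Example \ref{lorentz}).

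We obtain conclusions of the second kind from an assumption of the first kind. Suppose that $n\le\kappa m$ and
\begin{equation}\label{four}
\E\ip Xt^4\le\kappa^4|t|^4\qquad\text{for all }t\in\R^n,
\end{equation}
with $\kappa$ fixed. Every $\varphi$-sub-Gaussian vector satisfies such a moment bound. Let the loss be Lipschitz or quadratic, and let $R$ be infinite outside the unit ball. Theorem \ref{main} states that (\ref{erm}) differs by $o(1)$ in $L_1$ from
\begin{equation}\label{formula}
\sup_{a\ge0}\ \inf_{\chi\ge0}\Big(\E\min_t\Big\{R(t)+\E_Z\,\ell_{\chi(Z)}(Z,\ip Xt)-\frac{\ip{G_a}{t}}{\sqrt m}\Big\}+\frac12\E\,a(Z)^2\chi(Z)\Big).
\end{equation}
Here $\ell_\chi$ is the Moreau envelope of the loss, and $G_a$ is a centered Gaussian vector with covariance $\E\,a(Z)^2XX^{\top}$. Moreau envelopes and saddle points over scalar parameters are familiar from the Gaussian theory \cite{TAH,ZKS}. In (\ref{formula}), the parameters $a$ and $\chi$ are functions of the data point, and this is what makes the formula valid for all these distributions. We assume neither independence of the coordinates, nor concentration of quadratic forms, nor asymptotic normality.

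From (\ref{formula}) we extract a distribution-dependent statistical dimension. If $X$ is also nondegenerate, Theorem \ref{threshold} shows that it determines, up to $o(n)$, the number of rows at which $\lambda_{\min}(\Phi;\C)$ reaches the order $\sqrt n$.

The proof removes the rows one at a time, as in the leave-one-out analysis of \cite{EK}. The parameters of each replacement are chosen along the way, an idea due to Barbier and Macris \cite{BM} in Bayesian inference. Two steps are specific to our setting. Lemma \ref{expansion} shows that the response of the program to a new row is a deterministic function of that row. Then two different choices of the parameters give bounds which meet by a minimax theorem.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\bt\|_2=(\E|\bt|^2)^{1/2}$ for a random vector $\bt$. The letter $L$ denotes a constant which may change from line to line. Section 2 collects preliminaries. Section 3 constructs the functionals and gives their properties. Section 4 contains the main theorem and its proof. Section 5 treats signal recovery and examples, and Section 6 discusses the limits of the results.

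\section{$\varphi$-sub-Gaussian vectors and Moreau envelopes}

We first relate (\ref{four}) to the distributions considered in \cite{BK,CLLW}.

\begin{definition}
Let $\varphi$ be an Orlicz $N$-function. A random vector $X$ is $\varphi$-sub-Gaussian if $\E\exp\ip Xt\le\exp\varphi(K|t|)$ for some $K$ and all $t\in\R^n$. The least such $K$ is denoted by $\tau_\varphi(X)$.
\end{definition}

Since $x^4\le24\cosh x$, such a vector satisfies (\ref{four}) with $\kappa^4=24e^{\varphi(1)}\tau_\varphi(X)^4$. No other property of it will be used. If $X'$ is an independent copy of $X$, then (\ref{four}) and Minkowski's inequality give
\begin{equation}\label{moments}
\E|X|^4\le\kappa^4n^2,\qquad \E\ip X{X'}^4\le\kappa^8n^2.
\end{equation}

\begin{definition}
Let $f:\R\to\R$ be convex, with convex conjugate $f^*$. Its Moreau envelopes are $f_0=f$ and, for $\chi>0$,
\begin{equation}\label{env}
f_\chi(s)=\min_{v}\Big\{f(v)+\frac{(s-v)^2}{2\chi}\Big\}=\sup_u\Big\{us-f^*(u)-\frac{\chi u^2}{2}\Big\}.
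\end{equation}
\end{definition}

If $f$ is $K$-Lipschitz, then $f^*$ is infinite outside $[-K,K]$. The next lemma can be read off from the two expressions in (\ref{env}).

\begin{lemma}\label{moreau}
The following statements hold.
\begin{itemize}
\item[(i)] $f_\chi(s)$ is jointly convex in $(s,\chi)$ and nonincreasing in $\chi$.
\item[(ii)] For $\tau>0$, the map $a\mapsto f_{\tau/a}(s)$ is concave and nondecreasing on $(0,\infty)$.
\item[(iii)] If $f$ is $K$-Lipschitz, then so is $f_\chi$, and $f_\chi\le f_{\chi'}+K^2(\chi'-\chi)/2$ for $\chi\le\chi'$.
\end{itemize}
\end{lemma}

We also need three standard Gaussian estimates. They are the Poincar\'e inequality, the second-order Stein formula (see \cite{BZ}), and the Cauchy--Schwarz inequality applied to the density of a shift.

\begin{lemma}\label{gauss}
Let $g\sim N(0,I_n)$.
\begin{itemize}
\item[(i)] If $f:\R^n\to\R$ is $K$-Lipschitz, then $\Var f(g)\le K^2$.
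\item[(ii)] If $F:\R^n\to\R^n$ is Lipschitz, then
$$\E\big(\ip g{F(g)}-\operatorname{div}F(g)\big)^2\le\E|F(g)|^2+\E\|\nabla F(g)\|_{HS}^2.$$
\item[(iii)] For measurable $f$ and $x\in\R^n$, we have $\E|f(g+x)|\le e^{|x|^2/2}(\E f(g)^2)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Fan \cite{F}]\label{fan}
Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be a convex set. If $f:A\times B\to\R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\inf_B\sup_Af=\sup_A\inf_Bf$.
\end{lemma}

\section{Distribution-dependent functionals}

Let $Z,Z_1,\dots,Z_m$ be i.i.d.\ random elements, and let $X=X(Z)$ and $X_i=X(Z_i)$ take values in $\R^n$. The symbol $\E_Z$ means integration over $Z$ alone. For a fixed $\kappa\ge1$, we make the following assumptions.
\begin{itemize}
\item[(A1)] $n\le\kappa m$, and $X$ satisfies (\ref{four}).
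\item[(A2)] $R$ is proper, convex, lower semicontinuous, and equal to $+\infty$ outside the unit ball.
\item[(A3)] The loss $\ell(z,s)$ is measurable. Either it is convex and $\kappa$-Lipschitz in $s$, with $\E\ell(Z,0)^2\le\kappa^4$, or $\ell(z,s)=\frac12(y(z)-s)^2$, with $\E y(Z)^4\le\kappa^4$.
\end{itemize}
For the application to cones, we allow a Gaussian linear term in the program. Given $\eta\in[0,1]$ and an independent $g\sim N(0,I_n)$, put
\begin{equation}\label{V}
V=\min_t\Big\{R(t)+\frac1m\sum_{i=1}^m\ell(Z_i,\ip{X_i}t)-\frac{\eta\ip gt}{\sqrt m}\Big\}.
\end{equation}
The case $\eta=0$ is (\ref{erm}). When a minimizer is not unique, we take the one of least norm.

Let $W$ be an isonormal Gaussian process on the square integrable functions of $Z$, independent of $g$. For a bounded function $a=a(Z)$, define $G_a$ by $\ip{G_a}t=W(a\ip Xt)$. Then $G_a\sim N(0,\E a^2XX^\top)$, and $G_a$ is linear in $a$.

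\begin{definition}
For bounded $a=a(Z)\ge0$ and integrable $\chi=\chi(Z)\ge0$, let $\cL_\chi(t)=\E_Z\,\ell_{\chi(Z)}(Z,\ip Xt)$, where the envelope is taken in the second variable, and let
\begin{equation}\label{P}
\cP(a,\chi)=\E\min_t\Big\{R(t)+\cL_\chi(t)-\frac{\ip{G_a+\eta g}{t}}{\sqrt m}\Big\}+\frac12\E[a^2\chi].
\end{equation}
The distribution-dependent min-max functional is $\cV=\sup_a\inf_\chi\cP(a,\chi)$.
\end{definition}

The first property bounds the function $a$ and reduces the square loss to a Lipschitz one. For $K>0$, the Huber function $r\mapsto\frac12r^2-\frac12(|r|-K)_+^2$ is convex and $K$-Lipschitz.

\begin{lemma}\label{huber}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $\ell$ is $K$-Lipschitz in $s$, then $\cV=\sup_{a\le K}\inf_\chi\cP(a,\chi)$.
\item[(ii)] For the square loss, let $V^K$ and $\cV^K$ be obtained by using the Huber function of $y-s$ instead. Then $\E|V-V^K|\le8\kappa^4K^{-2}$ and
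$$\cV-8\kappa^4K^{-2}\le\cV^K\le\sup_{a\le K}\inf_\chi\cP(a,\chi)\le\cV.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $a$ and $\chi$, put $a'=\min(a,K)$ and $\chi'=\chi1_{\{a\le K\}}$. By Lemma \ref{moreau}(iii), $\ell_{\chi'}+a^2\chi'/2\le\ell_\chi+a'^2\chi/2$. In law, $G_a$ is the sum of $G_{a'}$ and an independent centered vector. Jensen's inequality therefore gives $\cP(a,\chi')\le\cP(a',\chi)$.

(ii) At a residual $r$, the difference of the two losses lies between $0$ and $r^4/(2K^2)$. The same is true of their envelopes, because the minimizer $v$ in (\ref{env}) for the Huber function at $r$ satisfies $|v|\le|r|$. Since $\E(y-\ip Xt)^4\le16\kappa^4$ for $|t|\le1$, the inequalities for $\cV^K$ follow from (i).

Let $\hat t$ minimize the Huber program, and let $t^{(i)}$ minimize it with the $i$-th term deleted. Adding the two optimality inequalities shows that $|y(Z_i)-\ip{X_i}{\hat t}|\le|y(Z_i)-\ip{X_i}{t^{(i)}}|$. As $t^{(i)}$ is independent of $Z_i$, each residual at $\hat t$ has fourth moment at most $16\kappa^4$. Evaluating (\ref{V}) at $\hat t$ gives the bound for $V-V^K\ge0$.
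\end{proof}

In the variables $a$ and $\tau=a\chi$, the function $\cP$ is concave-convex. This allows us to exchange the supremum and the infimum.

\begin{proposition}\label{minimax}
Assume (A1)--(A3), with $\ell$ $1$-Lipschitz. Let $0<\alpha<1$, and let $\tau_0=\tau_0(Z)$ be positive and integrable. Then, with $\tau$ ranging over integrable functions,
$$\inf_{\tau\ge\tau_0}\ \sup_{\alpha\le a\le1}\cP(a,\tau/a)\le\cV+\tfrac12\E\tau_0.$$
\end{proposition}

\begin{proof}
The set $\{\alpha\le a\le1\}$ is convex and weakly compact in $L_2$. The last term of $\cP(a,\tau/a)$ is the bilinear form $\frac12\E[a\tau]$. The expression in braces in (\ref{P}) is jointly convex in $(t,\tau)$, by Lemma \ref{moreau}(i). It is concave in $a$, by Lemma \ref{moreau}(ii) and the linearity of $G_a$. Hence $\cP(a,\tau/a)$ is convex in $\tau$ and concave in $a$.

Moreover, $\E|G_a-G_{a'}|^2=\E(a-a')^2|X|^2$ and $|\ell_{\tau/a}-\ell_{\tau/a'}|\le\tau|a-a'|/(2\alpha^2)$. By dominated convergence, $\cP(a,\tau/a)$ is norm continuous in $a$. Being concave, it is weakly upper semicontinuous, and Lemma \ref{fan} applies. Finally, given $a$ and $\chi$, the choice $\tau=a\chi+\tau_0$ gives $\cP(a,\tau/a)\le\cP(a,\chi)+\frac12\E\tau_0$.
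\end{proof}

We now turn to cones. For the rest of this section, $Z=X$, the matrix $\E XX^\top$ is invertible, and $\C\neq\{0\}$ is a closed convex cone. A \emph{weight} is a function of $X$ which lies between two positive constants. For a weight $b$, write $|t|_b^2=\E_Z\,b\ip Xt^2$.

\begin{definition}\label{defdelta}
For weights $a$ and $b$, let
$$\delta(a,b)=\frac{1}{\E[a^2/b]}\ \E\Big(\sup_{t\in\C,\,|t|_b\le1}\ip{G_a}t\Big)^2,\qquad D(a)=\sup_b\delta(a,b).$$
For $M\ge1$, the distribution-dependent statistical dimension of $\C$ is
$$\delta_M(X,\C)=\inf_{1\le a\le M}D(a).$$
\end{definition}

We call $X$ isotropic if $\E XX^\top=I$. In that case, $\delta(1,1)=\delta(\C)$. The number $\delta(a,b)$ does not change when $a$ or $b$ is multiplied by a constant. The quantity $\delta_M(X,\C)$ is nonincreasing in $M$, and is invariant under $(X,\C)\mapsto(A^\top X,A^{-1}\C)$ for invertible $A$.

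For a square integrable random vector $\bt$, put
$$q_\bt(x)=(\E\ip x\bt^2)^{1/2},\qquad N_a(\bt)=\E\,a(X)q_\bt(X).$$

\begin{proposition}\label{dual}
$D(a)$ is the least number $D$ such that
\begin{equation}\label{dualineq}
\E\ip{G_a}{\bt}\le\sqrt D\,N_a(\bt)
\end{equation}
for every square integrable $\C$-valued $\bt$ defined jointly with $G_a$. If $X$ is isotropic and satisfies (\ref{four}), then
\begin{equation}\label{Nlow}
\kappa^{-2}\|\bt\|_2\le N_1(\bt)\le\|\bt\|_2\qquad\text{and}\qquad\delta_M(X,\C)\le\kappa^4n.
\end{equation}
\end{proposition}

\begin{proof}
Write $q=q_\bt(X)$. Since $\E|\bt|_b^2=\E[bq^2]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E\ip{G_a}\bt\le\big(\delta(a,b)\,\E[a^2/b]\,\E[bq^2]\big)^{1/2}.
\end{equation}
Take $b=a/q_k$, where $q_k$ is $q$ clipped to $[1/k,k]$. Both $\E[a^2/b]$ and $\E[bq^2]$ tend to $N_a(\bt)$ as $k\to\infty$. Thus (\ref{dualineq}) holds with $D=D(a)$.

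Conversely, let $\Theta_b(y)$ be the maximizer of $\ip yt-\frac12|t|_b^2$ over $\C$. Both $\ip y{\Theta_b(y)}$ and $|\Theta_b(y)|_b^2$ equal the square of $\sup\{\ip yt:t\in\C,\,|t|_b\le1\}$. So (\ref{cs}) is an equality for $\bt=\Theta_b(G_a)$. Since $N_a(\bt)^2\le\E[a^2/b]\,\E[bq^2]$, (\ref{dualineq}) forces $D\ge\delta(a,b)$.

In the isotropic case, $\E q^2=\|\bt\|_2^2$, and $\E q^4\le\kappa^4\|\bt\|_2^4$ by Minkowski's inequality. The bounds for $N_1$ follow from H\"older's inequality. As $\E\ip{G_1}\bt\le\sqrt n\|\bt\|_2$, we get $D(1)\le\kappa^4n$.
\end{proof}

The functional can be evaluated by solving two equations.

\begin{proposition}\label{fixed}
Let $a,b$ be weights, let $\bt^*=\Theta_b(G_a)$, and put $J=\E\nabla\Theta_b(G_a)$ and $Q=\E\,\bt^*\bt^{*\top}$. Suppose that for some $d>0$, almost surely,
\begin{equation}\label{fp}
b\ip X{JX}=d,\qquad b^2\ip X{QX}=d\,a^2.
\end{equation}
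Then $\delta_M(X,\C)=d$ for all $M\ge\sup a/\inf a$.
\end{proposition}

\begin{proof}
The optimality of $\bt^*$ gives $\ip{G_a}t\le\E_Z\,b\ip X{\bt^*}\ip Xt$ for all $t\in\C$. Hence $\E\ip{G_a}\bt\le\E[b\,q_{\bt^*}q_\bt]=\sqrt d\,N_a(\bt)$, and $D(a)\le d$. For any weight $a'$, Gaussian integration by parts gives
$$\E\ip{G_{a'}}{\bt^*}=\E[aa'\ip X{JX}]=d\,\E[aa'/b]=\sqrt d\,N_{a'}(\bt^*).$$
So $D(a')\ge d$ by Proposition \ref{dual}.
\end{proof}

\section{Optimal values and minimizers via interpolation}

\begin{theorem}\label{main}
For every $\kappa\ge1$ and $\theta>0$, there is $m_0=m_0(\kappa,\theta)$ such that, under (A1)--(A3), for all $m\ge m_0$ and $\eta\in[0,1]$,
$$\E|V-\cV|\le\theta.$$
\end{theorem}

\begin{corollary}\label{minimizer}
For every $\kappa\ge1$ and $\eps>0$, there are $\theta>0$ and $m_0$ with the following property. Assume (A1)--(A3), $\eta=0$ and $m\ge m_0$, and suppose that $R(t)-|t|^2/(2\kappa)$ is convex. Let $a$ and $\chi$ satisfy
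$$\cV-\theta\le\inf_{\chi'}\cP(a,\chi')\le\cP(a,\chi)\le\cV+\theta.$$
Let $\hat t$ and $t^*$ be the minimizers in (\ref{V}) and (\ref{P}). Then $\E|\psi(\hat t)-\E\psi(t^*)|\le\eps$ for every $1$-Lipschitz $\psi:\R^n\to\R$. In particular, there is a coupling with $\E|\hat t-t^*|\le\eps$.
\end{corollary}

For example, the corollary determines the estimation error $|\hat t-t_0|$ for any fixed $t_0$, and the test error under any Lipschitz loss.

The proof rests on three lemmas. In all of them, (A1) holds, $\ell$ is convex and $1$-Lipschitz with $\ell(z,0)=0$, and $m\ge2$. We fix $\eps\in(0,1)$ and $\sigma\in[\eps,2]$. The constants $L$, and those in $O(\cdot)$, depend only on $\kappa$ and $\eps$. Consider a random function
\begin{equation}\label{system}
U(t)=U_0(t)+\frac{\eps m}2|t|^2+\sum_{i=1}^k\ell(Z_i,\ip{X_i}t)-\ip{G}{t},\qquad 0\le k\le m.
\end{equation}
Here $U_0$ is deterministic and satisfies (A2), and $G$ is a centered Gaussian vector with covariance at most $\kappa^2mI$. The variables $G,g,Z_1,\dots,Z_k$ are independent. Put
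$$\Psi(y)=\max_t\{\ip yt-U(t)\},\qquad Y=\sigma\sqrt m\,g,\qquad t^\circ=\nabla\Psi(Y).$$
Since $U$ is $\eps m$-strongly convex, $\Psi$ is differentiable. Its gradient is the maximizer, takes values in the unit ball, and is $(\eps m)^{-1}$-Lipschitz. The Hessian $H(y)$ exists for almost every $y$ and satisfies $0\le H(y)\le(\eps m)^{-1}I$; we set $H=0$ elsewhere. Finally, let
$$\bar H=\E H(Y),\qquad h(Z)=\ip X{\bar HX}.$$
The expectation is over both $U$ and $Y$, so $h$ is a deterministic function.

\begin{lemma}\label{trace}
We have $\Var\Psi(Y)\le Lm$. Moreover, $\Var\tr(BH(Y))\le Lm^{-1/2}$ for every symmetric matrix $B$ with $\|B\|\le1$.
\end{lemma}

\begin{proof}
For $0\le s\le1$, let $\phi(s)=\Psi(Y+s\sqrt m\,Bg)$. It is $3\sqrt m$-Lipschitz in $g$ and $1$-Lipschitz in $G$. Let $\Psi_i$ be defined like $\Psi$, with the $i$-th loss deleted. Since $|\ell(z,u)|\le|u|$,
\begin{align*}
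\Psi_i(y)-|\ip{X_i}{\nabla\Psi_i(y)}|\le\Psi(y)&\le\max_\pm\Psi_i(y\pm X_i)\\
&\le\Psi_i(y)+|\ip{X_i}{\nabla\Psi_i(y)}|+\frac{|X_i|^2}{2\eps m}.
\end{align*}
By (\ref{four}) and (\ref{moments}), deleting one loss changes $\phi(s)$ by at most $L$ in $L_2$. The Efron--Stein inequality and Lemma \ref{gauss}(i) give $\Var\phi(s)\le Lm$. The case $s=0$ is the first claim.

Next, $\phi'(0)=\sqrt m\ip g{Bt^\circ}$ and
$$\Big|\phi'(0)-\frac{\phi(s)-\phi(0)}s\Big|\le\frac{s|g|^2}{2\eps}.$$
Taking $s=m^{-1/4}$, we obtain $\Var\ip g{Bt^\circ}\le Lm^{1/2}$. Apply Lemma \ref{gauss}(ii), conditionally on $U$, to $F(g)=Bt^\circ$. Its Jacobian is $\sigma\sqrt m\,BH(Y)$, so
$$\E\big(\ip g{Bt^\circ}-\sigma\sqrt m\tr(BH(Y))\big)^2\le1+\frac{\sigma^2mn}{(\eps m)^2}\le L.$$
The second claim follows.
\end{proof}

\begin{lemma}\label{expansion}
Let $\xi$ be a random vector independent of $(U,Y)$, with $\E\ip\xi t^4\le3\kappa^4|t|^4$ for all $t$. Then
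$$\E\sup_{|u|\le1}\Big|\Psi(Y+u\xi)-\Psi(Y)-u\ip\xi{t^\circ}-\frac{u^2}2\ip\xi{\bar H\xi}\Big|\le\frac L{\log m}.$$
\end{lemma}

\begin{proof}
Let $\Delta=H(Y)-\bar H$, and let $\Delta',\xi'$ be independent copies of $\Delta,\xi$. By independence and the Cauchy--Schwarz inequality for a sum over four indices,
\begin{align*}
\E\ip\xi{\Delta\xi}^2&=\sum_{i,j,p,r}\E[\Delta_{ij}\Delta_{pr}]\,\E[\xi_i\xi_j\xi_p\xi_r]\\
&\le\big(\E(\tr\Delta\Delta')^2\big)^{1/2}\big(\E\ip\xi{\xi'}^4\big)^{1/2}.
\end{align*}
Since $\|\Delta'\|\le(\eps m)^{-1}$, Lemma \ref{trace}, applied conditionally on $\Delta'$, bounds the first factor by $Lm^{-5/4}$. As in (\ref{moments}), the second factor is at most $Lm$. Hence
\begin{equation}\label{quad}
\E\ip\xi{\Delta\xi}^2\le Lm^{-1/4}.
\end{equation}

By Fubini's theorem, almost surely $\nabla\Psi$ is differentiable at $Y+u\xi$ for almost every $u$. Taylor's formula then bounds the supremum in the lemma by
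$$\mathcal E=\int_{-1}^1\big|\ip\xi{(H(Y+u\xi)-\bar H)\xi}\big|\,du\le\frac{2|\xi|^2}{\eps m}.$$
Let $K>0$. Since $\E|\xi|^4\le Lm^2$, the event $\{|\xi|^2>Km\}$ contributes at most $L/K$ to $\E\mathcal E$. On its complement, adding $u\xi$ to $Y$ shifts $g$ by a vector of squared length at most $K/\eps^2$. We apply Lemma \ref{gauss}(iii) conditionally on $(U,\xi)$, and then (\ref{quad}), to get
$$\E\mathcal E\le L/K+Le^{K/(2\eps^2)}m^{-1/8}.$$
It remains to choose $K=\frac18\eps^2\log m$.
\end{proof}

\begin{lemma}\label{exchange}
Let $F(t)=U(t)-\ip Yt$, and let $Z$ and $G_a$ be independent of $F$. Uniformly over $0\le a\le1$ and integrable $\chi\ge0$,
\begin{align*}
\E\min_t\{F(t)+\ell(Z,\ip Xt)\}&=\E\min F+\E\cL_h(t^\circ)+O(1/\log m),\\
\E\min_t\{F(t)+\cL_\chi(t)-\ip{G_a}t\}&=\E\min F+\E\cL_\chi(t^\circ)-\tfrac12\E[a^2h]+O(1/\log m).
\end{align*}
\end{lemma}

\begin{proof}
Note that $\min F=-\Psi(Y)$. By Fenchel duality, the first minimum equals
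$$\sup_{|u|\le1}\{-\Psi(Y-uX)-\ell^*(Z,u)\}.$$
By Lemma \ref{expansion} with $\xi=X$ and by (\ref{env}), this is $-\Psi(Y)+\ell_{h(Z)}(Z,\ip X{t^\circ})$, up to $O(1/\log m)$ in $L_1$. Taking expectations gives the first formula.

The function $F(t)-\ip{G_a}t$ is $\eps m$-strongly convex, with minimizer $t'=\nabla\Psi(Y+G_a)$, and $\cL_\chi$ is $\kappa$-Lipschitz. So the second minimum is within $\kappa^2/(2\eps m)$ of $-\Psi(Y+G_a)+\cL_\chi(t')$. We have $\E|t'-t^\circ|\le\E|G_a|/(\eps m)\le Lm^{-1/2}$. Finally, $\E\ip{G_a}{\bar HG_a}=\E[a^2h]$, so Lemma \ref{expansion} with $\xi=G_a$ gives
$$\E\Psi(Y+G_a)=\E\Psi(Y)+\tfrac12\E[a^2h]+O(1/\log m).$$
This proves the second formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{huber}(ii), it suffices to treat Lipschitz losses. Dividing $\ell,R,\eta,a$ by $\kappa$ and multiplying $\chi$ by $\kappa$ divides both $V$ and $\cP$ by $\kappa$. Subtracting $\ell(z,0)$ from the loss changes $V-\cV$ by $O(m^{-1/2})$ in $L_1$. So we may assume that $\ell$ is $1$-Lipschitz and $\ell(z,0)=0$.

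Fix $\eps\in(0,1)$. Let $V'$ and $\cP'$ be defined with $R(t)+\frac\eps2|t|^2$ in place of $R$ and with $\sigma=\eta+\eps$ in place of $\eta$. Since all minima are over the unit ball,
\begin{equation}\label{perturb}
\E|V-V'|\le2\kappa\eps,\qquad|\cP(a,\chi)-\cP'(a,\chi)|\le2\kappa\eps.
\end{equation}
By Lemma \ref{trace}, $\Var V'\le L/m$. It remains to estimate $\E V'$.

Let $0\le a_i\le1$ and $\chi_i\ge0$, $1\le i\le m$, be deterministic functions on the sample space, to be chosen. Let $G^i$ be distributed as $G_{a_i}$, independently of each other and of everything else. For $0\le j\le m$, define
\begin{align*}
S_j=\E\min_t\Big\{&mR(t)+\frac{\eps m}2|t|^2-\ip Yt+\sum_{i\le j}\ell(Z_i,\ip{X_i}t)\\
&+\sum_{i>j}\Big(\cL_{\chi_i}(t)-\ip{G^i}t+\frac12\E[a_i^2\chi_i]\Big)\Big\}.
\end{align*}
Then $S_m=m\E V'$. The terms common to $S_j$ and $S_{j-1}$ add up to $U(t)-\ip Yt$, with $U$ of the form (\ref{system}). Denote the associated $h$ and $t^\circ$ by $h_j$ and $t_j^\circ$. They involve only the parameters with $i>j$. We may therefore choose $(a_j,\chi_j)$ in terms of $h_j$, successively for $j=m,m-1,\dots,1$. Whatever the choice, Lemma \ref{exchange} gives
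\begin{equation}\label{step}
S_{j-1}-S_j=\E\big[\cL_{\chi_j}(t_j^\circ)-\cL_{h_j}(t_j^\circ)\big]+\tfrac12\E[a_j^2(\chi_j-h_j)]+O(1/\log m).
\end{equation}

For the lower bound, fix $0\le a\le1$, and choose $a_j=a$ and $\chi_j=h_j$. The main terms in (\ref{step}) vanish, so $S_m=S_0+O(m/\log m)$. Put $\bar\chi=\frac1m\sum_j\chi_j$. By Lemma \ref{moreau}(i), $\sum_j\cL_{\chi_j}\ge m\cL_{\bar\chi}$. Since $\sum_jG^j$ has the law of $\sqrt m\,G_a$, we get $S_0\ge m\cP'(a,\bar\chi)$. Now take the supremum over $a$. By Lemma \ref{huber}(i) and (\ref{perturb}),
\begin{equation}\label{lower}
\E V'\ge\cV-2\kappa\eps-L/\log m.
\end{equation}

For the upper bound, fix an integrable $\tau\ge\tau_0:=\eps(1+|X|^2/m)$, and choose
$$\chi_j=\max(\tau,h_j),\qquad a_j=\tau/\chi_j.$$
Since $h_j\le|X|^2/(\eps m)$, we have $\eps^2\le a_j\le1$. At each point of the sample space, either $\chi_j=h_j$, or $\chi_j>h_j$ and $a_j=1$. In both cases, Lemma \ref{moreau}(iii) gives
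$$\ell_{\chi_j}-\ell_{h_j}+\tfrac12a_j^2(\chi_j-h_j)\ge0.$$
So $S_m\le S_0+Lm/\log m$ by (\ref{step}). Put $\bar a=(\frac1m\sum_ja_j^2)^{1/2}$. Then $\sum_jG^j$ has the law of $\sqrt m\,G_{\bar a}$. Since $\frac1m\sum_ja_j\le\bar a$, we have, using Lemma \ref{moreau}(ii),
$$\sum_j\cL_{\tau/a_j}\le m\cL_{\tau/\bar a},\qquad\sum_ja_j^2\chi_j=\tau\sum_ja_j\le m\bar a\tau.$$
Thus $S_0\le m\cP'(\bar a,\tau/\bar a)$, where $\eps^2\le\bar a\le1$. As $\tau$ was arbitrary, Proposition \ref{minimax} and (\ref{perturb}) yield
\begin{equation}\label{upper}
\E V'\le\cV+\tfrac12\eps(1+\kappa^3)+2\kappa\eps+L/\log m.
\end{equation}
The theorem follows from (\ref{perturb}), (\ref{lower}), (\ref{upper}) and the variance bound, by taking first $\eps$ small and then $m$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimizer}]
For a random vector $\bt$ in the unit ball and integrable $\chi'\ge0$, let
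$$\mathcal J(\bt,\chi')=\E\big[R(\bt)+\cL_{\chi'}(\bt)-m^{-1/2}\ip{G_a}\bt\big]+\tfrac12\E[a^2\chi'].$$
Then $\mathcal J\ge\cV-\theta$ everywhere, $\mathcal J(t^*,\chi)\le\cV+\theta$, and $\mathcal J-\|\bt\|_2^2/(2\kappa)$ is jointly convex. Evaluating $\mathcal J$ at the midpoint of $(\bt,\chi')$ and $(t^*,\chi)$ gives
$$\mathcal J(\bt,\chi')\ge\cV-3\theta+\|\bt-t^*\|_2^2/(4\kappa).$$

Suppose first that $\psi$ is $1$-Lipschitz and has a $K$-Lipschitz gradient. For $|s|\le1/(\kappa K)$, the penalty $R+s\psi$ satisfies (A2). Let $V_s$ and $\cV_s$ be the corresponding quantities. By the last display and the definition of $V_s$,
$$\cV_s\ge\cV+s\E\psi(t^*)-3\theta-\kappa s^2,\qquad V_s\le V+s\psi(\hat t).$$
We use these for both signs of $s$. By Theorem \ref{main}, for $m\ge m_0(\kappa,\theta)$ and $0<s\le1/(\kappa K)$,
$$\E|\psi(\hat t)-\E\psi(t^*)|\le6\theta/s+\kappa s.$$
By the regularization of Lasry and Lions \cite{LL}, every $1$-Lipschitz function on the unit ball is uniformly within $L/K$ of such a $\psi$, with $L$ universal. Choosing $K$, then $s$, then $\theta$ proves the first claim. The second follows from the Kantorovich--Rubinstein theorem.
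\end{proof}

\section{Examples and Applications}

\subsection{Convex signal recovery}

Suppose that we observe $\Phi x^*+e$, with $|e|\le\nu$, and minimize a proper convex function $f$ over all $x$ for which $\Phi x$ is within $\nu$ of the observation. Let $\C$ be the closure of the descent cone of $f$ at $x^*$. Then every solution is within $2\nu/\lambda_{\min}(\Phi;\C)$ of $x^*$; see \cite{T}. We speak of \emph{stable recovery} when $\lambda_{\min}(\Phi;\C)$ is at least of order $\sqrt n$.

We assume that
\begin{equation}\label{nondeg}
\E\ip Xt^2\ge\kappa^{-2},\qquad\E\ip Xt^4\le\kappa^4\qquad\text{for all unit vectors }t.
\end{equation}
This covers the $\varphi$-sub-Gaussian vectors with $\inf_{|t|=1}\E|\ip Xt|>0$ considered in \cite{CLLW}, for every $\varphi$.

\begin{theorem}\label{threshold}
Let $X$ satisfy (\ref{nondeg}), let $\C\ne\{0\}$ be a closed convex cone in $\R^n$, and let $\eps\in(0,1)$.
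\begin{itemize}
\item[(i)] For every $M\ge1$, there are $c>0$ and $n_0$, depending only on $\kappa,\eps,M$, such that for $n\ge n_0$ and $m\ge\delta_M(X,\C)+\eps n$,
$$\Prob\big(\lambda_{\min}(\Phi;\C)\ge c\sqrt n\big)\ge1-\eps.$$
\item[(ii)] For every $c>0$, there are $M\ge1$ and $n_0$, depending only on $\kappa,\eps,c$, such that for $n\ge n_0$ and $m\le\delta_M(X,\C)-\eps n$,
$$\Prob\big(\lambda_{\min}(\Phi;\C)\ge c\sqrt n\big)\le\eps.$$
\end{itemize}
\end{theorem}

For sequences, the two parts combine at once into a single threshold.

\begin{corollary}\label{sequence}
Let $X^{(n)}$ satisfy (\ref{nondeg}) with a fixed $\kappa$, and let $\C_n\subset\R^n$ be nonzero closed convex cones. Suppose that $\alpha_M=\lim_n\delta_M(X^{(n)},\C_n)/n$ exists for every integer $M\ge1$, which is always true along a subsequence. Put $\alpha^*=\inf_M\alpha_M$, and let $m/n\to\alpha$. If $\alpha>\alpha^*$, then $\lambda_{\min}(\Phi;\C_n)/\sqrt n$ is bounded away from zero in probability. If $\alpha<\alpha^*$, it tends to zero in probability.
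\end{corollary}

\begin{proof}[Proof of Theorem \ref{threshold}]
A linear change of variables makes $X$ isotropic. It preserves $\delta_M:=\delta_M(X,\C)$, replaces $\kappa$ by $\kappa^2$, and changes $\lambda_{\min}$ by a factor of at most $\kappa$. So we assume that $X$ is isotropic. Put $\eps_1=\eps/(16\kappa^4)$.

We apply Theorem \ref{main} with $\ell(z,s)=s^2/2$, and with $R=0$ on $\{t\in\C:|t|\le1\}$ and $R=+\infty$ elsewhere. Since $\ell_\chi(s)=s^2/(2+2\chi)$,
\begin{equation}\label{Psq}
\cP(a,\chi)=\min_\bt\Big\{\E\Big[\frac{q_\bt(X)^2}{2(1+\chi)}+\frac{a^2\chi}2\Big]-\frac{\E\ip{G_a+\eta g}\bt}{\sqrt m}\Big\},
\end{equation}
where $\bt$ ranges over random vectors in $\C$ with $|\bt|\le1$.

(i) We use two disjoint groups of rows. The matrix $\Phi_1$ has $m_1=\lceil\delta_M+\eps n/2\rceil$ rows, and $\Phi_2$ has $m_2=\lfloor\eps n/4\rfloor$ rows. In this part, $L$ depends only on $\kappa,\eps,M$. By (\ref{Nlow}), $m_1\le2\kappa^4n$. So there is a weight $1\le a_0\le M$ with
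$$D(a_0)\le m_1-\eps n/4\le(1-\eps_1)^2m_1.$$
Let $\alpha\in(0,1)$ be a small number, to be fixed below. Consider the program built from $\Phi_1$, with
$$a=\alpha a_0,\qquad\eta=\alpha\eps_1\kappa^{-2}\sqrt{\eps/2}.$$
The expression in square brackets in (\ref{Psq}) is at least $aq_\bt-a^2/2$. By Proposition \ref{dual}, for every $\chi$,
$$\cP(a,\chi)\ge\inf_\bt\big\{\eps_1N_a(\bt)-\eta\sqrt{n/m_1}\,\|\bt\|_2\big\}-\frac{M^2\alpha^2}2\ge-\frac{M^2\alpha^2}2.$$
Theorem \ref{main} now gives $\E V\ge-M^2\alpha^2$ for large $n$. Let
$$T=\{t\in\C:\ |t|=1,\ |\Phi_1t|^2\le2\alpha^2m_1\},\qquad w=\E_g\sup_{t\in T\cup\{0\}}\ip gt.$$
Restricting the minimum in (\ref{V}) to $T\cup\{0\}$ shows that $\E V\le\alpha^2-\eta m_1^{-1/2}\E w$. Hence $w\le L\alpha\sqrt n$ with probability at least $1-\eps/3$.

Condition on such a $\Phi_1$, and suppose that $T$ is not empty. By Sudakov's minoration \cite{LT}, $T$ contains a $\sqrt\alpha$-net with at most $e^{L\alpha n}$ points. For a unit vector $t$, the variable $|\ip Xt|$ has second moment $1$ and mean at least $\kappa^{-2}$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
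$$\Prob\big(\|\Phi_2t\|_{\ell_1}\le m_2/(2\kappa^2)\big)\le e^{-m_2/(8\kappa^4)}.$$
By symmetrization and the contraction principle \cite{LT},
$$\E\sup_{|u|\le\sqrt\alpha}\|\Phi_2u\|_{\ell_1}\le\sqrt\alpha\,(m_2+2\sqrt{m_2n})\le3\sqrt\alpha\,n.$$
Take $\alpha$ small in terms of $\kappa,\eps,M$, and then $n$ large. By a union bound over the net and Markov's inequality, with probability at least $1-2\eps/3$ we have $\|\Phi_2t\|_{\ell_1}\ge m_2/(4\kappa^2)$ for all $t\in T$. Then $|\Phi t|\ge\sqrt{m_2}/(4\kappa^2)$ on $T$. The other unit vectors of $\C$ satisfy $|\Phi t|\ge\alpha\sqrt{m_1}$. This proves (i).

(ii) Put
$$\eta=\tfrac12\min(1,c^2)\,\eps_1\kappa^{-2},\qquad\rho=\eps_1\eta\kappa^{-2},$$
so that $\eta^2/c^2\le\rho/2$. Choose $K=K(\kappa,\eps,c)$ so that the error in Lemma \ref{huber}(ii), with $\max(\kappa,4/\eps)$ in place of $\kappa$, is at most $\eta^2/(8c^2)$. Set $M=(K+1)/\eta$.

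Suppose that the event $\Omega=\{\lambda_{\min}(\Phi;\C)\ge c\sqrt n\}$ has probability greater than $\eps$. Adding rows only increases $\lambda_{\min}$, so we may assume that $\eps n/4\le m\le\delta_M-\eps n/2$. By (\ref{Nlow}), $\delta_M\ge(1+8\eps_1)m>(1+3\eps_1)^2m$.

On $\Omega$ we have $V\ge-\eta^2|g|^2/(2c^2n)$, so $\E[V\mid\Omega]\ge-\eta^2/(2c^2)$. For large $n$, Theorem \ref{main} gives $\cV\ge-3\eta^2/(4c^2)$. By Lemma \ref{huber}(ii), there is $0\le a\le K$ with $\inf_\chi\cP(a,\chi)\ge-\rho/2$. Let $a'=(a^2+\eta^2)^{1/2}$. Then $\eta\le a'\le K+1$, and $G'=G_a+\eta g$ has the law of $G_{a'}$. Taking $\chi=q_\bt/a'$ in (\ref{Psq}), we find that
\begin{equation}\label{gap}
\Gamma(\bt):=m^{-1/2}\E\ip{G'}\bt-N_{a'}(\bt)\le\rho/2
\end{equation}
for every function $\bt$ of $G'$ with values in $\C$ and $|\bt|\le1$. We now construct a $\bt$ which violates this.

Since $D(a')\ge\delta_M$, some weight $b$ has $\delta(a',b)>(1+3\eps_1)^2m$. Let $\bt_0$ be the positive multiple of $\Theta_b(G')$ with $\|\bt_0\|_2=1$. Multiply $b$ by a constant so that $\E|\bt_0|_b^2=\E[a'^2/b]=:N_0$. The equality case of (\ref{cs}), together with (\ref{Nlow}), gives
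$$m^{-1/2}\E\ip{G'}{\bt_0}\ge(1+3\eps_1)N_0,\qquad N_0\ge N_{a'}(\bt_0)\ge\eta\kappa^{-2}.$$
Let $\bt_1$ maximize $m^{-1/2}\ip{G'}t-\frac12|t|_b^2-\frac\rho2|t|^2$ over $\C$, and put $r=\|\bt_1\|_2$. We have $N_{a'}(\bt_1)\le\frac12\E|\bt_1|_b^2+\frac12N_0$. Comparing $\bt_1$ with $\bt_0$, we get
$$\Gamma(\bt_1)\ge\frac{\rho r^2}2+3\eps_1N_0-\frac\rho2\ge\frac{\rho r^2}2+2\rho\ge\rho(1+r).$$
The vector $\bt_1$ is a $(\rho\sqrt m)^{-1}$-Lipschitz function of $G'$. Let $\bt_2$ be its radial projection onto the ball of radius $1+r$. By Lemma \ref{gauss}(i),
$$\|\bt_1-\bt_2\|_2\le(\Var|\bt_1|)^{1/2}\le\frac{K+1}{\rho\sqrt m}.$$
The functional $\Gamma$ is positively homogeneous, and it is Lipschitz for $\|\cdot\|_2$ with constant $(K+1)(1+\sqrt{n/m})$. Hence $\Gamma(\bt_2/(1+r))>\rho/2$ for large $n$. This contradicts (\ref{gap}).
\end{proof}

\subsection{Comparison with the statistical dimension}

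We check that the new functional reduces to (\ref{sd}) when quadratic forms concentrate. For isotropic $X$, put
$$\beta=\frac1n\sup_{\|B\|\le1}\E|\ip X{BX}-\tr B|.$$

\begin{proposition}\label{thin}
If $X$ is isotropic and satisfies (\ref{four}), then for every nonzero closed convex cone $\C$ and every $M\ge1$,
$$\big|\sqrt{\delta_M(X,\C)}-\sqrt{\delta(\C)}\big|\le\big(2\kappa^4M^{-1/2}+\kappa^2M\sqrt\beta\big)\sqrt n.$$
\end{proposition}

\begin{proof}
For a weight $a$, let $\Sigma=\E a^2XX^\top$ and $s^2=\E a^2$. By duality, $\Sigma-s^2I$ has trace norm at most $(\sup a)^2\beta n$. Write $G_a=\Sigma^{1/2}g$. The Powers--St\o rmer inequality $\|A^{1/2}-B^{1/2}\|_{HS}^2\le\tr|A-B|$ gives
\begin{equation}\label{ps}
\|G_a-sg\|_2\le(\sup a)\sqrt{\beta n}.
\end{equation}
For $1\le a\le M$, it follows that $\sqrt{\delta(a,1)}\ge\sqrt{\delta(\C)}-M\sqrt{\beta n}$. This is the lower bound.

Let $\Pi$ be the Euclidean projection onto $\C$, and let $p=q_{\Pi g}(X)/\sqrt{\delta(\C)}$. Then $\E p^2=1$ and $\E p^4\le\kappa^4$. Let $a$ be $p$ clipped to $[M^{-1/4},M^{3/4}]$. We have $s^2\le1+M^{-1/2}$, and $\|\bt\|_2\le\kappa^2M^{1/4}N_a(\bt)$ by (\ref{Nlow}). For a $\C$-valued $\bt$,
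$$\E\ip g\bt\le\E\ip{\Pi g}\bt\le\sqrt{\delta(\C)}\,\E[p\,q_\bt]\le\sqrt{\delta(\C)}\big(N_a(\bt)+\kappa^2M^{-3/4}\|\bt\|_2\big).$$
Combining this with (\ref{ps}) and Proposition \ref{dual}, we obtain
$$\sqrt{D(a)}\le(1+2\kappa^4M^{-1/2})\sqrt{\delta(\C)}+\kappa^2M\sqrt{\beta n}.$$
Since $\delta(\C)\le n$, the upper bound follows.
\end{proof}

For independent centered coordinates with bounded fourth moments, $\beta=O(n^{-1/2})$. So Corollary \ref{sequence} agrees with the threshold found in \cite{OT}.

\subsection{Some distributions with dependent coordinates}

\begin{example}\label{lorentz}
Let $\C=\{(t_0,t')\in\R\times\R^{n-1}:|t'|\le t_0\}$, so that $\delta(\C)=n/2$. Let $X=(\xi,\zeta g')$, where $g'\sim N(0,I_{n-1})$ is independent of $(\xi,\zeta)$. Assume that $\xi$ is bounded and centered, that $\zeta$ lies between two positive constants, and that $\E\xi^2=\E\zeta^2=1$. Then $X$ is isotropic and sub-Gaussian. Put $r=\E(\xi/\zeta)^2$.

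Dividing each row by $\zeta$ changes $\lambda_{\min}$ by a bounded factor. After the first coordinate is normalized, we have $\beta\to0$, and the cone becomes $\{|t'|\le t_0/\sqrt r\}$. Its statistical dimension is $n/(1+r)+O(1)$ by \cite{ALMT}. Thus the threshold is $n/(1+r)+o(n)$. A suitable choice of $(\xi,\zeta)$ gives any value $r\in(0,\infty)$.
\end{example}

\begin{example}\label{forster}
Let $\C=\R^n$, so that $\lambda_{\min}$ is the ordinary least singular value. Suppose that a weight $b$ satisfies
$$b\ip X{(\E\,bXX^\top)^{-1}X}=n\qquad\text{almost surely}.$$
This is the equation of the radial isotropic position of Tyler \cite{Ty} and Forster \cite{Fo}. Then (\ref{fp}) holds with $a=\sqrt b$ and $d=n$, so (\ref{fp}) may be regarded as a version of that position for cones. In particular, let $X$ be isotropic with $|X|^2=n$. Then $\delta_1(X,\R^n)=n$. Under (\ref{four}), $(1+\eps)n$ rows therefore give a least singular value of order $\sqrt n$, whether or not the other quadratic forms of $X$ concentrate.
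\end{example}

\begin{remark}
Second moments alone are not enough. Let $X$ be uniform on $\{\pm\sqrt n\,e_j:j\le n\}$. Then $\delta_1(X,\R^n)=n$ by Example \ref{forster}, but $\Phi$ has a zero column until $m$ is of order $n\log n$.
\end{remark}

\begin{remark}\label{rare}
In Theorem \ref{threshold}(ii), one cannot conclude that $\lambda_{\min}=0$. Take the cone of Example \ref{lorentz}. Let $X=\pm(1,0,\dots,0)$ with total probability $n^{-1/2}$, and let $X$ be standard Gaussian otherwise. A single row of the first type makes $\lambda_{\min}$ positive, and one appears among the first $o(n)$ rows. For $m\le(\frac12-\eps)n$, however, the Gaussian rows annihilate a unit vector of $\C$ with high probability, so that $\lambda_{\min}=o(\sqrt n)$. The bound $a\le M$ in Definition \ref{defdelta} is what prevents the functional from relying on such rare rows.
\end{remark}

\section{Discussions}

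Our results give an exact form to the view of \cite{CLLW} that the complexity of a set depends on the distribution used to measure it. They have three limitations. First, the dimension is at most proportional to the sample size, and the threshold is located only up to $o(n)$. The proof uses this, for instance, in Lemma \ref{expansion}, where a new row must act as a bounded shift of $g$. We do not know how far below $n$ the formula remains valid for a given $\varphi$. Second, the convergence is uniform but slow, and we have not determined the width of the transition. Third, convexity is used in both bounds. Nonconvex cones, and the exact value of $\lambda_{\min}$ above the threshold, are not covered here.

\begin{thebibliography}{99}

\bibitem{ASH} E. Abbasi, F. Salehi and B. Hassibi, \emph{Universality in learning from linear measurements}, arXiv:1906.08396 (2019).

\bibitem{ABG} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, \emph{A novel Gaussian min-max theorem and its applications}, preprint (2024).

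\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference \textbf{3} (2014), 224--294.

\bibitem{BM} J. Barbier and N. Macris, \emph{The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Related Fields \textbf{174} (2019), 1133--1185.

\bibitem{BZ} P. C. Bellec and C.-H. Zhang, \emph{Second-order Stein: SURE for SURE and other applications in high-dimensional inference}, Ann. Statist. \textbf{49} (2021), 1864--1903.

\bibitem{BK} V. V. Buldygin and Yu. V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}, Amer. Math. Soc., 2000.

\bibitem{CLLW} Y. Chen, P. Li, D. Liu and H. Wang, \emph{On Talagrand's functional and generic chaining}, arXiv preprint (2023).

\bibitem{DSK} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro and L. Zdeborov\'a, \emph{Universality laws for Gaussian mixtures in generalized linear models}, Adv. Neural Inf. Process. Syst. \textbf{36} (2023).

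\bibitem{EK} N. El Karoui, \emph{On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators}, Probab. Theory Related Fields \textbf{170} (2018), 95--175.

\bibitem{F} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. \textbf{39} (1953), 42--47.

\bibitem{Fo} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002), 612--625.

\bibitem{G} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math. \textbf{1317}, Springer, 1988, 84--106.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. \textbf{55} (1986), 257--266.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

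\bibitem{ML} X. Mai and Z. Liao, \emph{The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures}, International Conference on Learning Representations, 2025.

\bibitem{M} S. Mendelson, \emph{Learning without concentration}, J. ACM \textbf{62} (2015), Art. 21.

\bibitem{MW} T. Misiakiewicz and G. G. Wen, \emph{The sharp SAT/UNSAT phase transition in random ellipsoid fitting}, arXiv:2608.10184 (2026).

\bibitem{MS} A. Montanari and B. Saeed, \emph{Universality of empirical risk minimization}, Conference on Learning Theory, 2022.

\bibitem{OT} S. Oymak and J. A. Tropp, \emph{Universality laws for randomized dimension reduction, with applications}, Inf. Inference \textbf{7} (2018), 337--446.

\bibitem{S} M. Stojnic, \emph{A framework to characterize performance of LASSO algorithms}, arXiv:1303.7291 (2013).

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi, \emph{Precise error analysis of regularized $M$-estimators in high dimensions}, IEEE Trans. Inform. Theory \textbf{64} (2018), 5592--5628.

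\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, Conference on Learning Theory, 2015.

\bibitem{T} J. A. Tropp, \emph{Convex recovery of a structured signal from independent random linear measurements}, in: Sampling Theory, a Renaissance, Birkh\"auser, 2015, 67--101.

\bibitem{Ty} D. E. Tyler, \emph{A distribution-free $M$-estimator of multivariate scatter}, Ann. Statist. \textbf{15} (1987), 234--251.

\bibitem{YLTL} C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, \emph{Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization}, preprint (2026).

\bibitem{ZKS} L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro, \emph{A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models}, Adv. Neural Inf. Process. Syst. \textbf{35} (2022).

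\end{thebibliography}

\end{document}
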